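\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ph}{\bar\varphi}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bN}{\mathbf{N}}

\title{Classifying extremes with unknown thresholds:\\ a minimax study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier meant for extreme events is judged on a region that is itself unknown, because it is delimited by high quantiles. With one quantile, and $k$ observations expected above it, Goix, Sabourin and Cl\'emen\c con obtained the rate $k^{-1/2}$. We determine how far this rate can be improved when the labels have low noise on the extreme region, taken to be the set where at least one of $d$ variables exceeds its quantile. Fix $d\ge2$ and a VC dimension $V\ge d$, and take the worst case over classes of that dimension. Under a Bernstein condition with exponent $\beta\in(0,1]$ on the region, the minimax expected excess risk has exact order $k^{-(2+\beta)/4}$. This is polynomially slower than the rate $k^{-1/(2-\beta)}$ available, up to a logarithm, with known quantiles. Learners that output a member of the class cannot beat $k^{-1/2}$, even with noiseless labels. For $2\le d\le V\le k$ and $d^2\le k$, these two terms become $d^{(1+\beta)/2}k^{-(2+\beta)/4}$ and $d/\sqrt k$, and they add to the classical rate in both the upper and the lower bounds. Unrestricted learners recover the classical rate, up to a logarithm, if $d=1$ or under Tsybakov's condition.
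\end{abstract}

\section{Introduction}\label{sec:intro}

In risk management, a prediction rule is often needed only in unusual circumstances. Suppose that $d$ indicators $X^1,\dots,X^d$ are monitored, and that the response $Y\in\{-1,1\}$ of a system must be predicted whenever
\[
X^1>t_1\quad\text{or}\quad\dots\quad\text{or}\quad X^d>t_d ,
\]
where $t_j$ is the $(1-\alpha)$-quantile of $X^j$. A sample of size $n$ contains about $k=n\alpha$ exceedances of each threshold. \citet{GSC15} proved a VC inequality for low probability regions and applied it twice. They estimated the probabilities of events of the above form at the rate $d/\sqrt k$, up to a logarithm and a bias term. They also showed that, for one threshold, empirical risk minimization over a class of VC dimension $V$ has conditional excess risk of order at most $\sqrt{V/k}$. In both results, $k$ acts as the sample size.

In ordinary classification, a low noise condition with exponent $\beta\in(0,1]$ improves $\sqrt{V/n}$ to $(V/n)^{1/(2-\beta)}$, up to a logarithm. One would therefore expect $(V/k)^{1/(2-\beta)}$ for extremes. The purpose of this paper is to show that this is false in general and to find the correct rate. We assume that $\max(2,d)\le V\le k$ and $d^2\le k$, and impose the noise condition on the extreme region. In the worst case over classes, the unknown thresholds then add the following term to the classical rate. A learner is called \emph{proper} if its output belongs to the class.

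\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{$d=1$} & \multicolumn{2}{c}{$d\ge2$}\\
 & Tsybakov & Bernstein & Tsybakov & Bernstein\\ \hline
proper learners & $0$ & $1/\sqrt k$ & $d/\sqrt k$ & $d/\sqrt k$\\
all learners & $0$ & $0$ & $0$ & $d^{(1+\beta)/2}\,k^{-(2+\beta)/4}$
\end{tabular}
\caption{The price $\Pi$ of unknown thresholds (Corollary~\ref{cor:minimax}).}\label{tab}
\end{table}

For instance, take $d=2$, $\beta=1$, a fixed $V$ and the Bernstein condition. The best rate is $k^{-1}$ up to a logarithm if the thresholds are known. It is $k^{-3/4}$ if they are not, and $k^{-1/2}$ if in addition the learner must be proper.

The mechanism is as follows. The data leave a layer of about $\sqrt k$ observations around each threshold that may or may not be extreme. This layer can decide which classifier is best. With one threshold, the plausible regions are nested, and a single rule can serve all of them. With two thresholds they overlap, and their best classifiers may conflict on the common part. The Bernstein condition lets this conflict have relative mass $k^{-\beta/2}$, and settling it from noisy labels costs $(k^{-\beta/2}/k)^{1/2}=k^{-(2+\beta)/4}$.

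Section~\ref{sec:background} describes the framework and earlier work. Section~\ref{sec:upper} states the upper bounds, which are proved in the appendix. The lower bounds, which are the main result, are proved in Section~\ref{sec:lower}. Section~\ref{sec:discussion} discusses their scope.

\section{Background in classification of extremes}\label{sec:background}

The input is $X=(X^1,\dots,X^d,W)$. The real variables $X^j$ have continuous distribution functions, and $W$ collects any further features. The pair $(X,Y)$ has law $P$, and $P_n$ is the empirical measure of $n$ independent copies. Given $\alpha$, put $k=n\alpha$ and
\[
t_j=\inf\{t:P(X^j>t)\le\alpha\},\qquad Q=\{x: x^j>t_j\text{ for some }j\},\qquad p=P(X\in Q)\in[\alpha,d\alpha].
\]
The classification problem of \citet[Section~3]{GSC15} is the case $d=1$, where $X^1$ is the norm of the feature vector and $W$ its direction. For general $d$, $Q$ is the event that defines the stable tail dependence function (\textsc{stdf}) studied in their Section~4.

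For classifiers $f,g$ and a set $A$, write
\[
\err(f,A)=P(f(X)\ne Y,\ X\in A),\qquad D(f,g)=P(f(X)\ne g(X)\mid X\in Q).
\]
Let $\G$ be a class of VC dimension $V$, with the usual measurability conventions. Let $g^*$ minimize $\err(\cdot,Q)$ over $\G$. The conditional excess risk is
\[
\Ex(f)=\frac{\err(f,Q)-\err(g^*,Q)}{p}.
\]
Fix $\beta\in(0,1]$ and $B\ge2$. We apply the two standard noise conditions to the conditional law given $X\in Q$. Each includes the existence of $g^*$.
\begin{itemize}
\item[(B)] \emph{Bernstein condition.} $D(g,g^*)\le B\,\Ex(g)^\beta$ for every $g\in\G$.
\item[(T)] \emph{Tsybakov condition.} $\Ex(f)\ge0$ and $D(f,g^*)\le B\,\Ex(f)^\beta$ for every classifier $f$.
\end{itemize}
See \citet{Tsy04} and \citet{BM06}. Condition (T) implies (B), and it holds if $Y=g^*(X)$ almost surely on $Q$. A learner is a possibly randomized map from samples to classifiers. It may use $\alpha,\beta,B$ and $\G$. Throughout,
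\begin{equation}\label{standing}
\alpha\le\tfrac14,\qquad \max(2,d)\le V\le k,\qquad d^2\le k .
\end{equation}
The last restriction is the range where the \textsc{stdf} rate $d/\sqrt k$ is at most one. We set
\[
\lambda=\log(ek),\qquad \varphi=\Big(\frac Vk\Big)^{\frac1{2-\beta}},\qquad
\ph=\Big(\frac{V\lambda}k\Big)^{\frac1{2-\beta}},\qquad \rho=\frac d{\sqrt k}.
\]

Classification of extremes has been developed by \citet{JCS18}, by \citet{CJLSS23} for rank-transformed data, and by \citet{ABPS22} for cross-validation. The stochastic terms in these works are of order $k^{-1/2}$ at best; see the survey of \citet{CS25}. \citet{APS23} obtain fast rates in imbalanced classification, where membership of the rare class is observed. \citet{CV07} obtain the rate $n^{-2/3}$, under smoothness assumptions, for classifiers constrained by an empirical quantile.

Our problem is also related to multi-group learning, where one rule must compete with $\G$ on every set of a given family \citep{BL20,RY21,TH22}. \citet{DH24} treat hierarchical families, and \citet{ADHL26} and \citet{SCGS26} study fast rates. Improper rules are needed there because different groups have different best classifiers. Here there is one region and one best classifier, and the question is how much the data leave them undetermined. We know of no earlier lower bound on the resulting loss.

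\section{Upper bounds adapted to unknown thresholds}\label{sec:upper}

For $\br\in\{0,\dots,n\}^d$, let $A_\br$ be the set of $x$ such that, for some $j$ with $r_j\ge1$, $x^j$ is at least the $r_j$-th largest sample value of $X^j$. Let $\hat g_\br\in\G$ minimize the number of sample errors in $A_\br$. Put
\[
\bk=(\lfloor k\rfloor,\dots,\lfloor k\rfloor),\qquad N_j=\#\{i:X_i^j>t_j\},\qquad \bN=(N_1,\dots,N_d).
\]
The sets $A_\bN$ and $Q$ contain the same sample points, so $\hat g_\bN$ is the empirical risk minimizer with known thresholds. Its plug-in version is $\hat g_\bk$. For $d=1$ this is the rule of \citet{GSC15}, up to one observation.

\begin{theorem}\label{thm:upper}
Assume \eqref{standing}, and let $\G$ be any class of VC dimension $V$. The following hold with a constant $C$ depending only on $\beta$ and $B$.
\begin{enumerate}
\item[(i)] Under {\rm(B)}, $\E\,\Ex(\hat g_\bN)\le C\ph$ and $\E\,\Ex(\hat g_\bk)\le C(\ph+\rho)$.
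\item[(ii)] There is a learner $\hat f$ such that, under {\rm(B)},
\[
\E\,\Ex(\hat f)\le C\Big(\ph+\sqrt{d\rho^\beta/k}\Big).
\]
\item[(iii)] There is a learner with $\E\,\Ex(\hat f)\le C\ph$ under {\rm(T)}.
\item[(iv)] If $d=1$, there is a learner with $\E\,\Ex(\hat f)\le C\ph$ under {\rm(B)}, and a proper learner with the same bound under {\rm(T)}.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The complete proof is in Appendix~\ref{app:upper}. With high probability,
\[
\Ex(\hat g_\br)\le C\big(\ph+\|\br-\bN\|_1/k\big)\qquad\text{for all }\br,
\]
which gives (i). For (ii) and (iii), each $\hat g_\br$ is treated as an expert that predicts only on $A_\br$, and the experts are aggregated on a second sample. By (B), experts whose indices are close to $\bN$ rarely disagree on $Q$. Aggregating along a tree of $\ell_1$-balls exploits this at every scale, so that no logarithm appears in the second term of (ii). Part (iv) uses the nesting of the sets $A_r$ when $d=1$.
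\end{proof}

\begin{remark}(\textsc{Comparison with Existing Bounds})
In Appendix~B of \citet{GSC15}, the empirical quantile contributes a term of order $k^{-1/2}$, which is absorbed into $\sqrt{V/k}$. Part (i) shows that low noise reduces the VC term, after which the quantile term may dominate. The next section shows when that term is unavoidable.
\end{remark}

\section{Lower bounds on the excess risk}\label{sec:lower}

The lower bounds hold for every class whose members are functions of $w$ alone. For $d=1$ this covers the angular classifiers of \citet{JCS18}. Remark~\ref{rk:scope} removes the need for $W$.

\begin{theorem}\label{thm:lower}
Assume \eqref{standing}, and let $\G$ be a class of functions of $w$ with VC dimension $V$.
\begin{enumerate}
\item[(i)] If $d\ge2$, then for every learner $\hat f$ there is a law satisfying {\rm(B)}, for which $g^*$ is a Bayes classifier on $Q$, such that
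\[
\E\,\Ex(\hat f)\ \ge\ \frac1{576}\sqrt{\frac{d\rho^\beta}k}\ =\ \frac{d^{(1+\beta)/2}}{576\,k^{(2+\beta)/4}} .
\]
\item[(ii)] If $d\ge2$, then for every proper learner $\hat g$ there is a law with $Y=g^*(X)$ almost surely on $Q$ such that $\E\,\Ex(\hat g)\ge\rho/288$.
\item[(iii)] If $d=1$, then for every proper learner $\hat g$ there is a law satisfying {\rm(B)} such that $\E\,\Ex(\hat g)\ge\rho/32$.
\item[(iv)] For every learner $\hat f$, even one that is given the thresholds, there is a law satisfying {\rm(T)} such that $\E\,\Ex(\hat f)\ge\varphi/32$.
\end{enumerate}
\end{theorem}

Part (iv) is the classical lower bound \citep{Tsy04,MN06}, included for completeness. Since (T) implies (B), the two theorems combine as follows.

\begin{corollary}\label{cor:minimax}
Under the assumptions of Theorem~\ref{thm:lower}, in each of the eight cases of Table~\ref{tab},
\[
c\,(\varphi+\Pi)\ \le\ \inf_{\hat f}\ \sup_P\ \E\,\Ex(\hat f)\ \le\ C\,(\ph+\Pi),
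\]
where $c>0$ is absolute and $C$ depends only on $\beta,B$. In particular, for fixed $d\ge2$ and $V$, the minimax risk under {\rm(B)} has exact order $k^{-(2+\beta)/4}$ as $k\to\infty$. For proper learners it has exact order $k^{-1/2}$, under either condition.
\end{corollary}

The last two claims follow from $\frac1{2-\beta}>\frac{2+\beta}4>\frac12$.

The proof of Theorem~\ref{thm:lower} uses Assouad's method in the following standard form.

\begin{lemma}[Assouad]\label{lem:assouad}
Let $P_\sigma$, $\sigma\in\{-1,1\}^m$, satisfy $n\KL(P_\sigma\|P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. If $\sigma$ is uniform, any randomized estimator of a coordinate $\sigma_b$ from $n$ observations errs with probability at least $1/4$.
\end{lemma}

\begin{proof}
Fix the other coordinates. By Pinsker's inequality, the two remaining sample laws are at total variation distance at most $1/2$. The average error of a test between them is thus at least $1/4$.
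\end{proof}

We shall also use that, for $0\le u\le1/2$, the divergence between the Bernoulli laws with parameters $(1\pm u)/2$ is
\begin{equation}\label{bern}
u\log\frac{1+u}{1-u}\le3u^2 .
\end{equation}
Fix points $w_0,\dots,w_{V-1}$ shattered by $\G$. A coordinate is said to be \emph{at level} $i$ if it is drawn uniformly from $(i,i+1)$, independently of everything else.

Let $d\ge2$ and $m=\lfloor d/2\rfloor$, so that $d/3\le m\le V-1$. Index the first $2m$ coordinates by pairs $(b,e)$, with $1\le b\le m$ and $e=\pm1$. If $d$ is odd, let $X^d=X^1$. Set
\[
h=\frac{\alpha\rho}{8d}=\frac{\alpha}{8\sqrt k},\qquad
\mu\in\Big\{0,\ \frac{\alpha\rho^\beta}{8d}\Big\},\qquad
a=2\alpha-m\mu-h,\qquad \gamma=\frac ha,\qquad
\kappa=\frac12\sqrt{\frac d{k\rho^\beta}} .
\]
Since $\rho\le1$, we have $a\ge\alpha$ and $\gamma\le1/8$. Since $k\rho^\beta\ge k\rho\ge d$, we have $\kappa\le1/2$. For $\sigma\in\{-1,1\}^m$, let $P_\sigma$ be the mixture of the following components. Coordinates that are not mentioned are at level $0$.
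\begin{itemize}
\item The \emph{core} has mass $a$, with $W=w_0$ and $Y=1$. Independent signs $\xi_1,\dots,\xi_m$ are drawn, with $\xi_b=\sigma_b$ with probability $(1-\gamma)/2$. The $m$ coordinates $(b,\xi_b)$ are at level $2$.
\item For each $b$, \emph{cell} $b$ has mass $\mu$, with $W=w_b$, and $Y=\sigma_b$ with probability $(1+\kappa)/2$. The coordinates are drawn as in the core, but from fair signs independent of $Y$.
\item For each $(b,e)$, \emph{strip} $(b,e)$ has mass $h$, with $W=w_b$ and $Y=e$. Coordinate $(b,e)$ is at level $1$.
\item The \emph{bulk} has the remaining mass $1-2\alpha-(2m-1)h>0$, with $W=w_0$ and $Y=1$.
\end{itemize}
The value of $X$ determines the component, and the masses do not depend on $\sigma$. The two strips of a pair carry opposite labels. A slight imbalance in the core decides which of them is extreme.

\begin{lemma}[The extreme region]\label{lem:region}
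Under $P_\sigma$, up to a null set, $Q$ consists of the core, the cells and the strips $(b,\sigma_b)$. Moreover $2\alpha\le p\le3\alpha$.
\end{lemma}

\begin{proof}
Coordinate $(b,-\sigma_b)$ is at level $2$ with probability $a(1+\gamma)/2+m\mu/2=\alpha$, so its threshold is $2$. Coordinate $(b,\sigma_b)$ is at level $2$ with probability $a(1-\gamma)/2+m\mu/2=\alpha-h$ and at level $1$ with probability $h$, so its threshold is $1$. This identifies $Q$, and $p=a+m\mu+mh=2\alpha+(m-1)h$.
\end{proof}

\begin{lemma}[The noise condition]\label{lem:noise}
Let $g_\sigma\in\G$ satisfy $g_\sigma(w_0)=1$ and $g_\sigma(w_b)=\sigma_b$ for $1\le b\le m$. Then $g_\sigma$ is a Bayes classifier on $Q$, and $P_\sigma$ satisfies {\rm(B)} with $g^*=g_\sigma$. If $\mu=0$, then $Y=g_\sigma(X)$ almost surely on $Q$.
\end{lemma}

\begin{proof}
The first and last claims follow from Lemma~\ref{lem:region}. For $g\in\G$, let $\zeta=\one\{g(w_0)=-1\}$ and let $S$ be the number of $b$ with $g(w_b)\ne\sigma_b$. Then
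\[
p\,\Ex(g)=\zeta a+S(h+\mu\kappa),\qquad p\,D(g,g_\sigma)=\zeta a+S(h+\mu).
\]
Put $u=S\alpha/(8dp)\le1$. Then $S\mu/p\le u\rho^\beta\le(u\rho)^\beta=(Sh/p)^\beta\le\Ex(g)^\beta$. Hence
$D(g,g_\sigma)\le\Ex(g)+\Ex(g)^\beta\le2\,\Ex(g)^\beta$.
\end{proof}

\begin{lemma}[The divergence]\label{lem:kl}
The laws $P_\sigma$ satisfy the hypothesis of Lemma~\ref{lem:assouad}.
\end{lemma}

\begin{proof}
Changing $\sigma_b$ alters only the law of $\xi_b$ in the core and the law of $Y$ in cell $b$. By \eqref{bern},
\[
n\KL(P_\sigma\|P_{\sigma'})\le3n(a\gamma^2+\mu\kappa^2)\le3\Big(\frac{nh^2}\alpha+n\mu\kappa^2\Big)\le3\Big(\frac1{64}+\frac1{32}\Big)<\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we bound the risk averaged over a uniform $\sigma$.

(i) Take $\mu=\alpha\rho^\beta/(8d)$. Since $g_\sigma$ is a Bayes classifier on $Q$, every component contributes a nonnegative amount to the excess risk. Keeping only the cells, we get, for every $f$,
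\[
\Ex(f)\ge\frac{\mu\kappa}p\sum_{b=1}^m P_\sigma\big(f(X)\ne\sigma_b\mid\text{cell }b\big).
\]
The law of $X$ in cell $b$ does not depend on $\sigma$. Evaluating $\hat f$ at a fresh point from this law therefore defines a randomized estimator of $\sigma_b$. By Lemmas~\ref{lem:assouad}--\ref{lem:kl}, the average risk is at least
\[
\frac{m\mu\kappa}{4p}\ge\frac{\rho^\beta\kappa}{288}=\frac1{576}\sqrt{\frac{d\rho^\beta}k}.
\]

(ii) Take $\mu=0$. Every $g\in\G$ satisfies $\Ex(g)\ge(h/p)\sum_b\one\{g(w_b)\ne\sigma_b\}$. Applying Lemma~\ref{lem:assouad} to $\hat g(w_b)$ gives an average risk of at least $mh/(4p)\ge\rho/288$.

(iii) Keep $h=\alpha/(8\sqrt k)$ and define two laws as follows.
\begin{equation}\label{twopoint}
\begin{array}{c|cccc}
\text{level of }X^1 & 3&2&1&0\\ \hline
(W,Y) & (w_0,1)&(w_1,1)&(w_1,-1)&(w_0,1)\\
\text{mass under }P_{+} & \alpha-h& h&3h&1-\alpha-3h\\
\text{mass under }P_{-} & \alpha-4h& h&3h&1-\alpha
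\end{array}
\end{equation}
Under $P_+$ the threshold is $2$, and the labels on $Q$ are noiseless. A classifier $g\in\G$ with $g(w_1)=-1$ has excess risk at least $h/\alpha$. Under $P_-$ the threshold is $1$ and $g^*(w_1)=-1$. Choosing $g(w_1)=1$ adds $2h/\alpha$ to $\Ex(g)$ and $4h/\alpha$ to $D(g,g^*)$, while an error at $w_0$ adds the same amount to both. Thus (B) holds for both laws.

The masses at level $3$ are at least $\alpha/2$, and those at level $0$ are at least $1/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, in either direction,
\[
n\KL\le9nh^2\Big(\frac2\alpha+2\Big)\le\frac{45}{128}<\frac12 .
\]
By Lemma~\ref{lem:assouad}, the average risk is at least $h/(4\alpha)=\rho/32$.

(iv) Let $X^1=\dots=X^d$ be at level $1$ with probability $\alpha$. Otherwise let them be at level $0$, with $(W,Y)=(w_0,1)$. All thresholds equal $1$. Put $s=(V/4k)^{1/(2-\beta)}\ge\varphi/4$ and $\kappa'=s^{1-\beta}/2$. Given $X\in Q$, let $(W,Y)=(w_0,1)$ with probability $1-s^\beta$. Otherwise let $W=w_b$ with $b$ uniform in $\{1,\dots,V-1\}$, and let $Y=\sigma_b$ with probability $(1+\kappa')/2$.

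For any $f$, split $D(f,g^*)=D_0+D_1$ according to whether $W=w_0$ or not. Then $\Ex(f)=D_0+\kappa'D_1$. Since $D_1\le s^\beta$, we have $D_1\le(2\kappa'D_1)^\beta$. By concavity,
\[
D(f,g^*)\le D_0^\beta+(2\kappa'D_1)^\beta\le2^{1-\beta}\big(2\Ex(f)\big)^\beta=2\,\Ex(f)^\beta ,
\]
so (T) holds. By \eqref{bern}, neighbouring laws satisfy $n\KL\le3ks^\beta\kappa'^2/(V-1)\le3/8$. The argument of part (i) gives an average risk of at least $s^\beta\kappa'/4=s/8\ge\varphi/32$.
\end{proof}

\begin{remark}\label{rk:scope}(\textsc{Scope of the Examples})
The feature $W$ can be dispensed with. Split $[0,1)$ into $V$ intervals, and draw the fractional part of $X^1$ from the $b$-th interval when $W=w_b$. The proof is unchanged, and $\G$ becomes a class on $\mathbb R^d$.

The loss is not a bias effect. For $d=2$, the events $\{X^1>t_1\}$ and $\{X^2>t_2\}$ are disjoint under every $P_\sigma$. The \textsc{stdf} therefore exists, equals $x_1+x_2$, and gives exact probabilities at all marginal levels up to $\alpha$.
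\end{remark}

\begin{remark}\label{rk:variants}(\textsc{Three Variants})
The following statements are proved in Appendix~\ref{app:variants}.
\begin{enumerate}
\item[(a)] For $\beta=1$, the bound $d\,k^{-3/4}/576$ of part (i) remains valid if (B) is required at every level $\alpha'\le\alpha$.
\item[(b)] For $d=1$ and large $k$, the plug-in rule $\hat g_\bk$ can have risk at least $ck^{-1/2}$ with noiseless labels on $Q$. By Theorem~\ref{thm:upper}(iv), for fixed $V$ it is thus suboptimal under (T), even among proper learners.
\item[(c)] \citet{GSC15} also propose regression with the risk $\E[(Z-f(W))^2\mid Z>q_\alpha]$, where $q_\alpha$ is the $(1-\alpha)$-quantile of the response $Z$. For a binary covariate and a continuous $Z\in[0,4]$, every estimator has worst-case expected excess risk at least $1/(230\sqrt k)$. If $q_\alpha$ is known, $O(1/k)$ is attainable.
\end{enumerate}
\end{remark}

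\section{Discussion}\label{sec:discussion}

Treating the number of exceedances as the sample size is not valid for fast rates. With two or more thresholds, the plug-in empirical risk minimizer is already optimal among proper learners, up to the logarithm in $\ph$. Its term $d/\sqrt k$ persists with noiseless labels. It comes from the fluctuations of the $d$ marginal order statistics, which also enter the \textsc{stdf} bound of \citet{GSC15}. Improper learners do better, but under the Bernstein condition they stop at the exponent $(2+\beta)/4$.

These are minimax statements at a given level $\alpha$. The hard laws depend on $k$, and no noise condition is imposed outside $Q$. Faster rates may be possible for a fixed law, or under assumptions that extend across the boundary of $Q$. We have not determined the dependence on $d$ when $V<d$ or $d^2>k$, and we have not tried to remove the logarithm separating $\varphi$ from $\ph$. The aggregation rules use $\beta$, and their running time is exponential in $d$.

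\begin{thebibliography}{99}\small
\bibitem[Aghbalou et~al.(2022)]{ABPS22} A.~Aghbalou, P.~Bertail, F.~Portier and A.~Sabourin. Cross-validation on extreme regions. arXiv:2202.00488, 2022.
\bibitem[Aghbalou et~al.(2023)]{APS23} A.~Aghbalou, F.~Portier and A.~Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.
\bibitem[Ardeshir et~al.(2026)]{ADHL26} N.~Ardeshir, S.~Deng, D.~Hsu and J.~Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.
\bibitem[Bartlett and Mendelson(2006)]{BM06} P.~Bartlett and S.~Mendelson. Empirical minimization. \emph{Probab. Theory Related Fields}, 135, 2006.
\bibitem[Blum and Lykouris(2020)]{BL20} A.~Blum and T.~Lykouris. Advancing subgroup fairness via sleeping experts. In \emph{ITCS}, 2020.
\bibitem[Boucheron et~al.(2005)]{BBL05} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
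\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Cesa-Bianchi et~al.(2017)]{CGGG17} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{COLT}, 2017.
\bibitem[Cl\'emen\c con et~al.(2023)]{CJLSS23} S.~Cl\'emen\c con, H.~Jalalzai, S.~Lhaut, A.~Sabourin and J.~Segers. Concentration bounds for the empirical angular measure with statistical learning applications. \emph{Bernoulli}, 29, 2023.
\bibitem[Cl\'emen\c con and Sabourin(2025)]{CS25} S.~Cl\'emen\c con and A.~Sabourin. Weak signals and heavy tails: learning theory meets extreme value analysis. arXiv:2504.06984, 2025.
\bibitem[Cl\'emen\c con and Vayatis(2007)]{CV07} S.~Cl\'emen\c con and N.~Vayatis. Ranking the best instances. \emph{J. Mach. Learn. Res.}, 8, 2007.
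\bibitem[Deng and Hsu(2024)]{DH24} S.~Deng and D.~Hsu. Multi-group learning for hierarchical groups. In \emph{ICML}, 2024.
\bibitem[Even-Dar et~al.(2008)]{EKMW08} E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.
\bibitem[Freund et~al.(1997)]{FSSW97} Y.~Freund, R.~Schapire, Y.~Singer and M.~Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.
\bibitem[Goix et~al.(2015)]{GSC15} N.~Goix, A.~Sabourin and S.~Cl\'emen\c con. Learning the dependence structure of rare events: a non-asymptotic study. In \emph{COLT}, PMLR 40:843--860, 2015.
\bibitem[Hanneke and Kpotufe(2022)]{HK22} S.~Hanneke and S.~Kpotufe. A no-free-lunch theorem for multitask learning. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Jalalzai et~al.(2018)]{JCS18} H.~Jalalzai, S.~Cl\'emen\c con and A.~Sabourin. On binary classification in extreme regions. In \emph{NeurIPS}, 2018.
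\bibitem[Lhaut et~al.(2022)]{LSS22} S.~Lhaut, A.~Sabourin and J.~Segers. Uniform concentration bounds for frequencies of rare events. \emph{Statist. Probab. Lett.}, 189, 2022.
\bibitem[Massart and N\'ed\'elec(2006)]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Rothblum and Yona(2021)]{RY21} G.~Rothblum and G.~Yona. Multi-group agnostic PAC learnability. In \emph{ICML}, 2021.
\bibitem[Sun et~al.(2026)]{SCGS26} H.~Sun, E.~Chzhen, L.~Ganassali and G.~Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.
\bibitem[Tosh and Hsu(2022)]{TH22} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In \emph{ICML}, 2022.
\bibitem[Tsybakov(2004)]{Tsy04} A.~Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.}, 32, 2004.
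\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $\Ex\le1$, we may assume $V\lambda\le k/3$. The rules for (ii) and (iii) are described with two independent samples of size $n$. Using half-samples instead divides $k$ by at most $3$ and changes only the constants. Indeed, the only restrictions on $k$ used below are $V\le V\lambda\le k$ and $\rho\le2$, and these survive the halving. We use repeatedly that
\[
k\le np\le k^2,\qquad d\lambda/k\le\ph^{\,2-\beta}\le\ph\le1 .
\]
Condition (B) is in force throughout, and $C$ may change from line to line.

\subsection{Deviations on the extreme region}

Let $M(g,g',A)=\{(x,y):x\in A,\ g(x)\ne y=g'(x)\}$ and $\varepsilon=81V\lambda/n$.

\begin{lemma}\label{lem:event}
There is an event $\Omega$ of probability at least $1-7/k$ on which $\max_jN_j\le k^3$ and
\begin{align}
P(A_\br\triangle Q)&\le\frac{2\|\br-\bN\|_1+16d\lambda}n,\label{slab}\\
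\Big|\sqrt{P_n(M(g,g',A))}-\sqrt{P(M(g,g',A))}\Big|&\le\sqrt\varepsilon .\label{dev}
\end{align}
Here \eqref{slab} holds for all $\br$, and \eqref{dev} holds for all $g,g'\in\G$ and all $A\in\{Q\}\cup\{A_\br:\br\le\bN\}$.
\end{lemma}

\begin{proof}
Call a set of the form $\{t_j<x^j<s\}$ or $\{s\le x^j\le t_j\}$ a slab. For each $j$, each side of $t_j$ and each integer $q\ge0$, fix a slab of mass $(2q+16\lambda)/n$, if there is one. By Chernoff's bound, it contains at most $q$ sample points with probability at most $e^{-q/4-2\lambda}$. These probabilities sum to at most $2/k$. Slabs on the same side are nested, and the margins are continuous. So, outside these events, every slab with $q$ sample points has mass at most $(2q+16\lambda)/n$. Almost surely, $A_\br\triangle Q$ is covered by $d$ slabs containing $|r_j-N_j|$ points respectively. This gives \eqref{slab}.

For \eqref{dev} we use the relative VC inequalities \citep[Theorem~5.1]{BBL05}. For $m$ observations from a law $R$ and a class with growth function $S$, each of
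\[
\sup_F\frac{R(F)-R_m(F)}{\sqrt{R(F)}},\qquad\sup_F\frac{R_m(F)-R(F)}{\sqrt{R_m(F)}}
\]
is at most $2\sqrt{(\log S(2m)+\log(4/\delta))/m}$ with probability at least $1-\delta$. The same quantity therefore bounds $\sup_F|\sqrt{R_m(F)}-\sqrt{R(F)}|$ with probability at least $1-2\delta$. Take $\delta=1/k$.

Consider the sets $F=M(g,g',A)$, where $A$ is $Q$ or $\bigcup_j\{x^j\ge s_j\}$ with $s_j\in(t_j,\infty]$. They lie above $Q$, and $S(m)\le(m+1)^{2V+d}\le(m+1)^{3V}$ by Sauer's lemma. As in \citet{GSC15} and \citet{LSS22}, condition on the number $m$ of sample points in $Q$. By Markov's inequality, $m\le k^3$ with probability at least $1-1/k$, and then $\log S(2m)+\log(4k)\le10V\lambda$. Apply the inequality to $R=P(\cdot\mid X\in Q)$ and multiply by $\sqrt{m/n}$. With conditional probability at least $1-2/k$,
\[
\Big|\sqrt{P_n(F)}-\sqrt{\tfrac m{np}}\sqrt{P(F)}\Big|\le2\sqrt{10V\lambda/n}\qquad\text{for all }F .
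\]
This is trivial if $m=0$. Next apply the inequality to the single set $Q$ under $P$. With probability at least $1-2/k$,
\[
\Big|\sqrt{\tfrac m{np}}-1\Big|\sqrt{P(F)}\le\big|\sqrt{m/n}-\sqrt p\big|\le2\sqrt{V\lambda/n}.
\]
Adding the two bounds gives \eqref{dev}.
\end{proof}

The complement of $\Omega$ contributes at most $7/k\le7\ph$ to any expected excess risk, so we work on $\Omega$ from now on. Say that $g'$ \emph{beats} $g$ on $A$ if
\[
\sqrt{P_n(M(g,g',A))}-\sqrt{P_n(M(g',g,A))}>2\sqrt\varepsilon .
\]
Call $g\in\G$ \emph{unbeaten} on $A$ if no member of $\G$ beats it there.

\begin{lemma}\label{lem:erm}
On $\Omega$, the following hold for $g,g'\in\G$.
\begin{enumerate}
\item[(a)] If $\br\le\bN$ and $g'$ beats $g$ on $A_\br$, then $\err(g',A_\br)<\err(g,A_\br)$.
\item[(b)] If $g$ is unbeaten on $A_\bN$, then $\Ex(g)\le C\ph$.
\item[(c)] For every $\br$, $\Ex(\hat g_\br)\le C(\ph+\|\br-\bN\|_1/k)$.
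\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{dev}, since $\err(g,A)-\err(g',A)=P(M(g,g',A))-P(M(g',g,A))$.

Let $a$ and $b$ be the probabilities of $M(g,g^*,Q)$ and $M(g^*,g,Q)$, and let $a_n,b_n$ be their empirical versions. Then $a-b=p\,\Ex(g)$ and $a+b=p\,D(g,g^*)$. In case (b), $A_\bN$ and $Q$ contain the same sample points, so \eqref{dev} gives $\sqrt a-\sqrt b\le4\sqrt\varepsilon$. Hence $a-b\le4\sqrt{2\varepsilon(a+b)}$.

For $g=\hat g_\br$, optimality on $A_\br$ gives $a_n-b_n\le P_n(A_\br\triangle Q)\le\|\br-\bN\|_1/n$. By \eqref{dev}, $|a-a_n|\le2\sqrt{\varepsilon a}+\varepsilon$, and likewise for $b$. Hence
\[
a-b\le\|\br-\bN\|_1/n+2\sqrt{2\varepsilon(a+b)}+2\varepsilon .
\]
In both cases, divide by $p$ and use (B) and $\varepsilon/p\le81\ph^{\,2-\beta}$. This gives
\[
\Ex(g)\le\tau+C\ph+C\ph^{\,1-\beta/2}\Ex(g)^{\beta/2},
\]
with $\tau=0$ in (b) and $\tau=\|\br-\bN\|_1/k$ in (c). By Young's inequality, the last term is at most $\Ex(g)/2+C\ph$.
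\end{proof}

\paragraph{Proof of (i).} Each $N_j$ is binomial with mean $k$, so
\begin{equation}\label{l1}
\E\|\bN-\bk\|_1\le d(\sqrt k+1)\le2k\rho .
\end{equation}
Both claims follow from Lemma~\ref{lem:erm}(c). \qed

\paragraph{Proof of (iv).} Here $\emptyset=A_0\subset A_1\subset\dots\subset A_n$, and we write $N$ for $\bN$.

The proper learner intersects confidence sets, an idea used for ranked tasks by \citet{HK22}. Let $\hat r$ be the largest $r$ such that some $g\in\G$ is unbeaten on all of $A_0,\dots,A_r$, and output such a $g$. Under (T), $g^*$ minimizes the error on every subset of $Q$. By Lemma~\ref{lem:erm}(a), it is unbeaten on $A_0,\dots,A_N$. Thus $\hat r\ge N$, and Lemma~\ref{lem:erm}(b) applies to the output.

The learner for (B) is the top-down rule of \citet{DH24}, run with the above test. Start from any $g_{n+1}\in\G$. For $r=n,\dots,0$, start from $g_{r+1}$ and, as long as possible, replace the current classifier by one that beats it on $A_r$. This terminates, because the number of sample errors in $A_r$ decreases. Call the result $g_r$. Let $\hat f=g_r$ on $A_r\setminus A_{r-1}$, and $\hat f=g_n$ outside $A_n$.

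For $1\le r\le N$, Lemma~\ref{lem:erm}(a) gives $\err(g_{r-1},A_{r-1})\le\err(g_r,A_{r-1})$. By induction on $r$,
\[
\err(\hat f,A_r)\le\err(g_{r-1},A_{r-1})+\err(g_r,A_r\setminus A_{r-1})\le\err(g_r,A_r).
\]
Therefore $\Ex(\hat f)\le\Ex(g_N)+P(Q\setminus A_N)/p\le C\ph$, by Lemma~\ref{lem:erm}(b) and \eqref{slab}. \qed

\subsection{Aggregation along a tree}

The procedure combines known devices: sleeping experts \citep{FSSW97}, used for groups by \citet{BL20} and \citet{TH22}; the Prod update \citep{CMS07}, taken relative to a reference expert \citep{EKMW08}; and chaining along a tree of experts \citep{CGGG17}.

Consider a finite rooted tree in which each leaf carries a vector $\br$. Each internal node $\nu$ has a rate $\eta_\nu\in(0,1/4]$, a prior $\pi$ on its children, and a distinguished \emph{reference} child $\nu_0$. Each child $\nu'$ starts with weight $\pi(\nu')$. The sets $A_\br$ and the classifiers $\hat g_\br$ come from the first sample. The second sample $(X_i',Y_i')_{i\le n}$ is processed in order.

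At round $i$, the normalized weights at the nodes define a random descent from the root, and hence a law $q_i$ on the leaves. Put
\[
f_i(x)=\frac{\sum q_i(\br)\one_{A_\br}(x)\,\hat g_\br(x)}{\sum q_i(\br)\one_{A_\br}(x)}\in[-1,1],
\]
where the sums run over the leaves and $0/0=0$. The gain of a leaf is
\[
z_i(\br)=\tfrac12\one_{A_\br}(X_i')\,Y_i'\,\big(\hat g_\br(X_i')-f_i(X_i')\big)\in[-1,1].
\]
The gain $z_i(\nu)$ of an internal node is the weighted average of the gains of its children. By the choice of $f_i$, the root has gain $0$. The weight of each child $\nu'$ of $\nu$ is then multiplied by $1+\eta_\nu(z_i(\nu')-z_i(\nu_0))$.

Finally, draw $I$ uniformly from $\{1,\dots,n\}$ and $U$ uniformly from $[-1,1]$. The output is $\hat f(x)=1$ if $f_I(x)>U$, and $\hat f(x)=-1$ otherwise.

Let $\E'$ denote expectation given the first sample. Define the \emph{cost} of the edge from $\nu$ to $\nu'$ as
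\[
\frac{\log(1/\pi(\nu'))}{\eta_\nu k}+\frac{\eta_\nu}{np}\sum_{i=1}^n\E'\big(z_i(\nu')-z_i(\nu_0)\big)^2 .
\]

\begin{lemma}\label{lem:tree}
On $\Omega$, if a leaf carries a vector $\br$ with $\|\br-\bN\|_1\le k\ph$, then $\E'\Ex(\hat f)$ is at most $C\ph$ plus the total cost of the path from the root to that leaf.
\end{lemma}

\begin{proof}
Fix $\nu$ and write $\eta=\eta_\nu$. The total weight of its children starts at $1$ and is multiplied by $1+\eta(z_i(\nu)-z_i(\nu_0))$ at round $i$. It is at least the weight of any child $\nu'$. Taking logarithms and using $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, we obtain
\[
\sum_i\big(z_i(\nu')-z_i(\nu)\big)\le\frac{\log(1/\pi(\nu'))}\eta+\eta\sum_i\big(z_i(\nu')-z_i(\nu_0)\big)^2 .
\]
Along the path, the left sides add up to $\sum_iz_i(\br)$. Since $np\ge k$, the total cost is at least $\frac1{np}\sum_i\E'z_i(\br)$. The pair $(X_i',Y_i')$ is independent of the first sample and of $f_i$, so
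\[
\frac1n\sum_i\E'z_i(\br)=\E'\err(\hat f,A_\br)-\err(\hat g_\br,A_\br)\ge p\big(\E'\Ex(\hat f)-\Ex(\hat g_\br)\big)-P(A_\br\triangle Q).
\]
We conclude by \eqref{slab} and Lemma~\ref{lem:erm}(c).
\end{proof}

\paragraph{Proof of (iii).} Take a tree of depth one whose leaves are all $\br$ with $\max_jr_j\le k^3$. Use the uniform prior and $\eta=\ph^{\,1-\beta}/(4B)$. The reference leaf is $\br=\mathbf 0$, whose gain is always zero. On $\Omega$, $\bN$ is a leaf, and $\log(1/\pi(\bN))\le3d\lambda$.

Put $\theta=\E'\Ex(\hat f)\ge0$. We have $z_i(\bN)^2\le\frac12\one_Q(X_i')\,|f_i(X_i')-\hat g_\bN(X_i')|$. Given $I=i$, the quantity $\frac12|f_i(x)-\hat g_\bN(x)|$ is the probability over $U$ that $\hat f(x)\ne\hat g_\bN(x)$. By (T) and Jensen's inequality,
\[
\frac1{np}\sum_i\E'z_i(\bN)^2\le\E'D(\hat f,\hat g_\bN)\le B\big(\theta^\beta+\Ex(\hat g_\bN)^\beta\big).
\]
Lemmas~\ref{lem:tree} and~\ref{lem:erm}(c) give
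\[
\theta\le C\ph+\frac{3d\lambda}{\eta k}+\tfrac14\ph^{\,1-\beta}\theta^\beta\le C\ph+\tfrac14(\ph+\theta),
\]
so $\theta\le C\ph$. \qed

\paragraph{Proof of (ii).} Put
\[
v(u)=u+u^\beta,\qquad \eta(u)=\frac14\sqrt{\frac d{k\,v(u)}},\qquad\bar\rho=\max(\rho,\ph).
\]
For $u\ge\ph$ we have $v(u)\ge d/k$, so $\eta(u)\le1/4$.

\emph{Variance bound.} Let $u\ge\ph$, and suppose that all leaves below a node $\nu$ are within $\ell_1$-distance $3ku$ of $\bN$. For two such leaves,
\[
|z_i(\br)-z_i(\br')|\le\Big(\one_{A_\br\triangle Q}+\one_{A_{\br'}\triangle Q}+\one_{Q\cap\{\hat g_\br\ne\hat g_{\br'}\}}\Big)(X_i').
\]
By \eqref{slab}, Lemma~\ref{lem:erm}(c) and (B), the right side has mean at most $Cp\,v(u)$. For a child $\nu'$ of $\nu$, the difference $z_i(\nu')-z_i(\nu_0)$ is a convex combination of differences $z_i(\br)-z_i(\br')$, with coefficients fixed before round $i$. It is bounded by $2$ in absolute value. Therefore
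\begin{equation}\label{var}
\E'\big(z_i(\nu')-z_i(\nu_0)\big)^2\le Cp\,v(u).
\end{equation}

\emph{The tree.} For $\bs\in\{0,\dots,n\}^d$ and $u>0$, define $T(\bs,u)$ recursively. If $u\le\ph$, it is a leaf carrying $\bs$. Otherwise, choose a maximal subset of $\{\br\in\{0,\dots,n\}^d:\|\br-\bs\|_1\le ku\}$ with pairwise distances greater than $ku/2$. This subset covers the ball to within $ku/2$, and it has at most $5^d$ elements by comparison of volumes. The children of $T(\bs,u)$ are the trees $T(\bs',u/2)$, for $\bs'$ in this subset. They have the uniform prior, the reference child is arbitrary, and the rate is $\eta(u)$. All leaves of $T(\bs,u)$ are within $2ku$ of $\bs$.

Let $T_\ell=T(\bk,2^\ell\bar\rho)$ and $S_0=T_0$. For $\ell\ge1$, let $S_\ell$ have rate $\eta(\bar\rho)$ and two children: the reference child $S_{\ell-1}$, with prior $1-2^{-\ell}$, and $T_\ell$, with prior $2^{-\ell}$. We run the procedure on $S_L$, where $2^Lk\bar\rho\ge dn$.

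\emph{The path.} Let $\ell\ge0$ be the least integer with $\|\bN-\bk\|_1\le2^\ell k\bar\rho$. By \eqref{l1},
\[
\E\,2^\ell\le1+\frac{2\,\E\|\bN-\bk\|_1}{k\bar\rho}\le5 .
\]
Descend from $S_L$ to $S_\ell$, and then to $T_\ell$. Continue through nodes $T(\bs,u)$ with $\|\bs-\bN\|_1\le ku$, which is possible by the covering property. The path ends at a leaf within $k\ph$ of $\bN$. Write $\Delta=\sqrt{d\,v(\bar\rho)/k}$. The cost has three parts.
\begin{itemize}
\item The edges from $S_L$ down to $S_\ell$ lead to reference children, so their variance terms vanish. Since $\sum_{j\ge1}\log\frac1{1-2^{-j}}\le2$, their total cost is at most $2/(\eta(\bar\rho)k)\le8\Delta$.
\item If $\ell\ge1$, then \eqref{var} holds at $S_\ell$ with $u=2^\ell\bar\rho$. Since $v(2^\ell\bar\rho)\le2^\ell v(\bar\rho)$, the edge to $T_\ell$ costs at most $C2^\ell\Delta$.
\item At an internal node $T(\bs,u)$ of the path, \eqref{var} holds with that value of $u$. The next edge costs at most
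\[
\frac{d\log5}{\eta(u)k}+C\eta(u)v(u)\le C\sqrt{d\,v(u)/k}.
\]
Since $v(u/2)\le2^{-\beta}v(u)$, these bounds decrease geometrically, and their sum is at most $C2^\ell\Delta$.
\end{itemize}
By Lemma~\ref{lem:tree}, $\E'\Ex(\hat f)\le C(\ph+2^\ell\Delta)$ on $\Omega$. Hence $\E\,\Ex(\hat f)\le C(\ph+\Delta)$. Finally, $\bar\rho\le2$ gives $v(\bar\rho)\le3(\rho^\beta+\ph^{\,\beta})$, and $d\ph^{\,\beta}/k\le\ph^{\,2}$. Thus $\Delta\le\sqrt3\,\big(\sqrt{d\rho^\beta/k}+\ph\big)$. \qed

\section{Note on Remark~\ref{rk:variants}}\label{app:variants}

(a) Take $\beta=1$, so that $\mu=h$, and modify $P_\sigma$ as follows. In strip $(b,e)$, draw coordinate $(b,e)$ uniformly from $(3/2,2)$. In cell $b$, draw both coordinates $(b,\pm1)$ uniformly from $(1,3/2)$, and put the others at level $0$. Set $a=2\alpha-2h$ and $\gamma=2h/a$.

The thresholds and the conclusion of Lemma~\ref{lem:region} are unchanged. At a level $\alpha'\le\alpha$, the extreme region misses the strips $(b,-\sigma_b)$. It meets cell $b$ only if it contains all of strip $(b,\sigma_b)$. Hence $D(g,g_\sigma)\le2\,\Ex(g)$ for $g\in\G$ at every such level. The bound of Lemma~\ref{lem:kl} becomes $3(1/16+1/32)<1/2$, and the proof of Theorem~\ref{thm:lower}(i) applies as written.

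(b) Take $P_+$ from \eqref{twopoint}, but with $(W,Y)=(w_1,-1)$ at level $0$. The labels on $Q$ are still noiseless. Let $H$ be the number of sample points at level $2$. If $\lfloor k\rfloor-N>H$, then $\hat g_\bk(w_1)=-1$ and $\Ex(\hat g_\bk)\ge1/(8\sqrt k)$. The variance of $N$ is at least $3k/4$. By the Berry--Esseen theorem, the event $N\le k-\sqrt k$ has probability bounded away from zero for large $k$. The binomial variable $H$ has mean $\sqrt k/8$, so $H<\sqrt k-1$ with probability tending to one. The claim follows.

(c) Use \eqref{twopoint} with response $Z=X^1$ and covariate $W$. The mean of $Z$ given $W=w_1$ and $Z>q_\alpha$ is $5/2$ under $P_+$ and $7/4$ under $P_-$. By Lemma~\ref{lem:assouad}, under one of the two laws, $\hat f(w_1)$ misses this mean by at least $3/8$ with probability at least $1/4$. Under both laws, $P(W=w_1\mid Z>q_\alpha)\ge h/\alpha$. The expected excess risk is therefore at least
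\[
\frac14\cdot\frac9{64}\cdot\frac1{8\sqrt k}\ge\frac1{230\sqrt k}.
\]
If $q_\alpha$ is known, predict at $w$ the mean of the $n_w$ exceedances with $W=w$, or $2$ if $n_w=0$. Let $\pi_w=P(W=w\mid Z>q_\alpha)$. The expected excess risk is at most $8\sum_w\pi_w\,\E(1+n_w)^{-1}\le16/k$, because $n_w$ is binomial with mean $k\pi_w$.

\end{document}
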